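# A Finite-Dimensional Convex Formulation of Continuous Multi-label Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pock et al. showed that Total Variation minimization with a non-convex data term can be solved by thresholding the solution of an infinite-dimensional convex problem. We prove a thresholding theorem for a finite-dimensional convex program with one unknown per pixel and label. Its objective bounds the continuous, isotropic energy of the smoothed and thresholded solution, averaged over the threshold. On cubes and $C^2$ domains, with pixel and label spacing $h$, this average exceeds the global minimum by $O(h^s)$ for data terms of Hölder class $C^s$, $0<s\le2$. On the cube, this order is optimal among deterministic methods that use the same number of point evaluations of the data term. A second program extends the thresholding theorem to all non-negative integrands that are convex and lower semicontinuous in the gradient.

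## 1 Introduction

Stereo matching and image restoration ask for a labeling that balances regularity against a data term, which is often non-convex. For ordered labels and convex interactions on a graph, Ishikawa [1] reduced this task to a minimal cut. The result inherits the geometry of the graph and is therefore subject to metrication errors.

Pock, Schoenemann, Graber, Bischof and Cremers [2] removed the graph. They lifted the continuous problem to a convex one and proved that almost every threshold of its solution gives a global minimizer. Their approach is closely related to calibrations [3], and its exactness has since been established for general regularizers that are convex in the gradient [4,5,6].

These theorems concern infinite-dimensional problems. A computation needs a finite-dimensional one, and the standard isotropic discretizations lose the coarea formula on which thresholding rests [7]. The theorems then say nothing about the labeling that is actually computed.

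In this paper we prove a thresholding theorem that holds at every finite resolution and bounds the continuous energy. We replace finite differences by exact derivatives of cosine polynomials, and we smooth with a positive polynomial kernel before thresholding.

This has several consequences. First, on the cube the Total Variation contributes no discretization error: the only loss comes from smoothing and interpolating the data term (Theorem 1). Second, on cubes and $C^2$ domains the energy error is $O(h^s)$ for data terms of class $C^s$, $s\le2$, with no uniqueness or regularity assumption on primal or dual solutions (Theorem 2). Third, the construction extends to general integrands that are convex in the gradient (Theorem 3), with the same rate on the cube under additional conditions (Corollary 1). Fourth, on the cube no deterministic method based on point evaluations has a better order (Theorem 4).

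Section 2 reviews the continuous approach and its discretizations. Section 3 develops the finite-dimensional formulation, Section 4 proves its optimality, and Section 5 concludes.

## 2 The Continuous Approach

Let $B=(0,1)^d$, let $\Omega\subset B$ be open, and let $\Gamma=[0,1]$. The data term $\rho:\Omega\times\Gamma\to\mathbb R$ is bounded, measurable in $x$ and continuous in $\gamma$. We consider

$$E(u)=|Du|(\Omega)+\int_\Omega\rho(x,u(x))\,dx,\qquad m=\inf_{u\in BV(\Omega;\Gamma)}E(u).\tag{1}$$

In [2], where $d=2$ and $\rho\ge0$, the function $u$ is represented by $\phi=\mathbf 1_{\{u>\gamma\}}$. One then minimizes

$$\int_{\Omega\times\Gamma}|\nabla_x\phi|+\rho\,|\partial_\gamma\phi|\tag{2}$$

over $[0,1]$-valued functions with $\phi(x,0)=1$ and $\phi(x,1)=0$. Theorems 1 and 2 of [2] state that almost every threshold of a minimizer of (2) yields a minimizer of (1).

The existing work on discretization leaves several gaps:

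- Sublabel-accurate methods [8] and their recent developments [9] improve the representation of the labels. Still, global optimality cannot be inferred for the discretized isotropic model, as pointed out in [7].
- Bauermeister et al. [10] obtain the rate $O(1/(K\sqrt{\deg}))$ for dual variables with $K$ polynomial pieces. It concerns the label direction on a fixed graph.
- Spatial rates are known for convex denoising [11]. The forward differences used in [2] have an energy error of order $h^{2/3}$ for a diagonal edge [12]. Crouzeix–Raviart elements reach order $h$ if a Lipschitz dual solution exists [13], which need not be the case; see [14].

We are not aware of an earlier rate for the continuous energy of a thresholded, fully discrete solution of (2).

Several of our tools are taken from elsewhere. Operators that do not increase the Total Variation were used for error bounds in [13,15]. Our discrete regularizer is a cosine version of the Shannon Total Variation [16], without oversampling. Combining exact quadrature with Jensen's inequality is the classical route to the Marcinkiewicz–Zygmund inequalities [17]. Jackson kernels also give second-order rates in polynomial optimization [18]. For standard facts on $BV$ functions we refer to [19].

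## 3 A Finite-Dimensional Approach

### 3.1 Sampling and Smoothing

Let $\mathbb T=\mathbb R/2\mathbb Z$ and $\omega(t)=\operatorname{dist}(t,2\mathbb Z)$, applied componentwise to vectors. We extend $\rho$ by zero to $B\times\Gamma$. A function $v$ on $B$ is identified with its even extension $v\circ\omega$ to $\mathbb T^d$. For $v\in BV(B)$ the extension has no jump across the faces, so its variation on $\mathbb T^d$ is $2^d|Dv|(B)$.

Fix $N\ge1$ and $h=1/N$. Let $X$ be the set of the $N^d$ pixel centers, whose coordinates are $(i-\frac12)h$ with $1\le i\le N$. Their reflections form a uniform grid $\bar X\subset\mathbb T^d$. We write $\langle w\rangle=h^d\sum_{x\in X}w(x)$.

Let $V_N$ be the span of the functions $\prod_j\cos(\pi k_jx_j)$ with $0\le k_j<N$. By the discrete cosine transform, every function on $X$ has exactly one interpolant in $V_N$.

**Definition 1.** For $n\ge1$ and $n'=\lceil n/3\rceil$, let

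$$\kappa_n(t)=a_n\left(1+\Big(\frac{\sin(\pi n't/2)}{\sin(\pi t/2)}\Big)^6\right),$$

where $a_n$ is chosen so that $\int_{\mathbb T}\kappa_n=1$. Put $K(x)=\prod_j\kappa_N(x_j)$ and $Sv=K*v$, with convolution on $\mathbb T^d$.

This Jackson-type kernel is an even trigonometric polynomial of degree less than $n$. On $[-1,1]$ the quotient has modulus at most $\min(n,1/|t|)$, and it is at least $2n'/\pi$ for $|t|\le1/n'$. Hence $a_n\le Cn^{-5}$ and

$$0<\kappa_n(t)\le Cn(1+n|t|)^{-6}\qquad(|t|\le1).\tag{3}$$

The operator $S$ is positive, preserves constants, is self-adjoint on $L^2(B)$, and maps into $V_N$.

Let $Z,Z'$ be independent random vectors with density $K$ on $[-1,1]^d$, and put $Y=Z+Z'$. Then $Y$ is symmetric, and

$$S^2v(x)=\mathbb E\,v(x+Y),\qquad \mathbb E|Y|^s\le Ch^s\quad(0<s\le2).\tag{4}$$

Summation over $\bar X$ with weight $h^d$ integrates every trigonometric polynomial of degree less than $2N$ in each variable exactly. Therefore $\langle ab\rangle=\int_Bab$ for $a,b\in V_N$. Likewise, if $p$ has degree less than $N$ in each variable, then

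$$(K*p)(x)=h^d\sum_{g\in\bar X}K(x-g)\,p(g)\qquad\text{for all }x\in\mathbb T^d.\tag{5}$$

The weights in (5) are positive, and the choice $p=1$ shows that they sum to one.

**Lemma 1.** *For $c\in V_N$ and $v\in BV(B)$ we have $\min_Xc\le Sc\le\max_Xc$ and*

$$\int_\Omega|\nabla Sc|\le\big\langle(S\mathbf 1_\Omega)|\nabla c|\big\rangle,\qquad \big\langle(S\mathbf 1_\Omega)|\nabla Sv|\big\rangle\le\int_BS^2\mathbf 1_\Omega\,d|Dv|.\tag{6}$$

*Proof:* The first claim follows from (5). Applying (5) to the components of $\nabla c$ gives

$$|\nabla Sc(x)|\le h^d\sum_{g\in\bar X}K(x-g)|\nabla c(g)|.$$

We multiply by $\mathbf 1_\Omega$, integrate over $\mathbb T^d$ and divide by $2^d$. This proves the first inequality in (6).

For the second, we start from $|\nabla Sv(g)|\le\int_{\mathbb T^d}K(g-x)\,d|Dv|(x)$. We multiply by $h^dS\mathbf 1_\Omega(g)$, sum over $\bar X$, apply (5) with $p=S\mathbf 1_\Omega$, and divide by $2^d$. □

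### 3.2 A Convex Formulation with Thresholding

Fix $L\ge1$. For $0\le l\le L$ put $\gamma_l=l/L$, $\rho_l=\rho(\cdot,\gamma_l)$ and $\lambda_l(\gamma)=(1-|L\gamma-l|)_+$.

**Definition 2.** The feasible set is

$$\mathcal D=\{c\in V_N^L\mid 1\ge c_1\ge\dots\ge c_L\ge0\text{ on }X\}.$$

With $c_0=1$ and $c_{L+1}=0$, the discrete energy is

$$F(c)=\frac1L\sum_{l=1}^L\big\langle(S\mathbf 1_\Omega)|\nabla c_l|\big\rangle+\sum_{l=0}^L\big\langle(S\rho_l)(c_l-c_{l+1})\big\rangle.\tag{7}$$

The labeling associated with $c$ and a threshold $\mu\in(0,1)$ is

$$u_\mu=\frac1L\sum_{l=1}^L\mathbf 1_{\{Sc_l>\mu\}}.\tag{8}$$

Minimizing $F$ over the compact set $\mathcal D$ is a second-order cone program in the $N^dL$ pixel values. Constraints are imposed only at the pixel centers, whereas $u_\mu$ is defined on the whole domain.

**Theorem 1.** *Let $\Omega\subset B$ be open. Every $c\in\mathcal D$ satisfies*

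$$m\le\int_0^1E(u_\mu)\,d\mu\le F(c).\tag{9}$$

*Conversely, put $\tilde\rho(x,\gamma)=\sum_l\lambda_l(\gamma)S^2\rho_l(x)$. Then every $v\in BV(B;\Gamma)$ satisfies*

$$\min_{\mathcal D}F\le\int_BS^2\mathbf 1_\Omega\,d|Dv|+\int_B\tilde\rho(x,v(x))\,dx.\tag{10}$$

*Proof:* First, let $c\in\mathcal D$ and $\phi_l=Sc_l$. Lemma 1, applied to the differences $c_l-c_{l+1}$, gives $1=\phi_0\ge\dots\ge\phi_{L+1}=0$ everywhere. By the coarea formula and (6),

$$\int_0^1|Du_\mu|(\Omega)\,d\mu\le\frac1L\sum_{l=1}^L\int_\Omega|\nabla\phi_l|\le\frac1L\sum_{l=1}^L\big\langle(S\mathbf 1_\Omega)|\nabla c_l|\big\rangle.$$

Moreover, $u_\mu(x)=\gamma_l$ exactly when $\phi_{l+1}(x)\le\mu<\phi_l(x)$. The mean data term is therefore

$$\sum_l\int_B\rho_l\,(\phi_l-\phi_{l+1})=\sum_l\int_B(S\rho_l)(c_l-c_{l+1})=\sum_l\big\langle(S\rho_l)(c_l-c_{l+1})\big\rangle.$$

This proves (9).

Second, given $v$, let $v_l=\min\{1,(Lv-l+1)_+\}$ for $0\le l\le L+1$. Then $v_l-v_{l+1}=\lambda_l(v)$, and the coarea formula gives $\sum_{l=1}^L|Dv_l|=L|Dv|$ as measures. The functions $c_l=Sv_l$ are feasible. By (6), the first sum in (7) is at most the first term of (10). The second sum equals

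$$\sum_l\int_B(S\rho_l)\,S(\lambda_l(v))=\int_B\tilde\rho(x,v(x))\,dx.\qquad\square$$

For $\Omega=B$ we have $S\mathbf 1_\Omega=1$. The discrete minimum then lies between the minima of (1) for the data terms $\rho$ and $\tilde\rho$, with the same isotropic regularizer on both sides.

The conclusion of [2] appears in the limit. If $\Omega$ is a Lipschitz domain, a minimizer of (1) has an extension $v\in BV(B;\Gamma)$ with $|Dv|(B\cap\partial\Omega)=0$ [19, Prop. 3.21]. As $N,L\to\infty$, we have $S^2\mathbf 1_\Omega\to\mathbf 1_\Omega$ on $B\setminus\partial\Omega$ and $\tilde\rho\to\rho$ in $L^1(B;C(\Gamma))$. So the right side of (10) tends to $m$. For discrete minimizers, $E(u_\mu)$ therefore tends to $m$ in $L^1(d\mu)$.

### 3.3 Rate of Convergence

**Definition 3.** The data term satisfies $(H_s)$ with constant $M$ if the following holds on $\Omega\times\Gamma$.

- For $0<s\le1$: $\ |\rho(x,\gamma)-\rho(x,\gamma')|\le M|\gamma-\gamma'|^s$.
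- For $1<s\le2$: $\ |\partial_\gamma\rho|\le M$ and $|\partial_\gamma\rho(x,\gamma)-\partial_\gamma\rho(x',\gamma')|\le M(|x-x'|^{s-1}+|\gamma-\gamma'|^{s-1})$.

We write $C^s$ for $C^{0,s}$ if $s\le1$ and for $C^{1,s-1}$ if $s>1$. Every data term of class $C^s$ satisfies $(H_s)$. For $s\le1$ the condition requires no regularity in $x$.

**Theorem 2.** *Let $\Omega=B$, or let $\Omega$ be a $C^2$ domain with closure in $B$. Let $\rho$ satisfy $(H_s)$, and let $c$ minimize $F$ over $\mathcal D$. Then*

$$0\le\int_0^1E(u_\mu)\,d\mu-m\le F(c)-m\le\varepsilon:=C(h^s+L^{-s}),\tag{11}$$

*where $C$ depends only on $\Omega$, $s$ and $M$. In particular, for each $\eta\in(0,1)$, all thresholds outside a set of measure at most $\eta$ satisfy $E(u_\mu)\le m+\varepsilon/\eta$.*

We need one lemma for the data term and one for the boundary. Write $U_t=\{x\in B:\operatorname{dist}(x,\partial\Omega)<t\}$, and let $S$ act on the first argument of $\rho$.

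**Lemma 2.** *Under $(H_s)$, every $v\in BV(B;\Gamma)$ satisfies*

$$\int_B(S^2\rho-\rho)(x,v(x))\,dx\le CMh^s\,|Dv|(B)^{\min(s,1)}+R.$$

*Here $R=0$ if $s\le1$ or $\Omega=B$. Otherwise $R=M\,\mathbb E\big[|Y|\,|Dv|(U_{2|Y|})\big]$.*

*Proof:* Let $d\bar x=2^{-d}dx$ on $\mathbb T^d$. The left side equals $\mathbb E\,\Delta(Y)$, where

$$\Delta(y)=\int_{\mathbb T^d}\big[\rho(x+y,v(x))-\rho(x,v(x))\big]\,d\bar x.$$

We use the translation estimate $\int|v(x+y)-v(x)|\,d\bar x\le|y|\,|Dv|(B)$.

For $s\le1$, a change of variables and Jensen's inequality give

$$\Delta(y)=\int\big[\rho(x,v(x-y))-\rho(x,v(x))\big]\,d\bar x\le M\big(|y|\,|Dv|(B)\big)^s.$$

The claim follows from (4).

For $s>1$, put $g_\gamma=\partial_\gamma\rho(\cdot,\gamma)$ and $\chi_\gamma=\mathbf 1_{\{v>\gamma\}}$. Then $\rho(x',v(x))=\rho(x',0)+\int_0^1g_\gamma(x')\chi_\gamma(x)\,d\gamma$. Translation invariance yields

$$\Delta(y)+\Delta(-y)=-\int_0^1\!\!\int\big[g_\gamma(x+y)-g_\gamma(x)\big]\big[\chi_\gamma(x+y)-\chi_\gamma(x)\big]\,d\bar x\,d\gamma.$$

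The modulus of the second bracket integrates in $\gamma$ to $|v(x+y)-v(x)|$. The first bracket has modulus at most $M|y|^{s-1}$, unless exactly one of $\omega(x)$ and $\omega(x+y)$ lies in $\Omega$. For $\Omega=B$ this exceptional set is null.

On the exceptional set the first bracket has modulus at most $M$, and the image under $\omega$ of the segment $[x,x+y]$ stays within distance $|y|$ of $\partial\Omega$. The translation estimate, localized to these segments, gives

$$\Delta(y)+\Delta(-y)\le M|y|^s|Dv|(B)+M|y|\,|Dv|(U_{2|y|}),$$

without the last term if $\Omega=B$. We conclude by the symmetry of $Y$ and (4). □

**Lemma 3.** *Let $\Omega$ be a $C^2$ domain with closure in $B$, let $\rho$ satisfy $(H_s)$, and let $u$ minimize (1). Put $\theta=0$ if $s\le1$ and $\theta=1$ otherwise. Then $u$ has an extension $v\in BV(B;\Gamma)$ with*

$$|Dv|(B)\le C,\qquad|Dv|(U_t)\le Ct^\theta\quad(t>0),\qquad\int_BS^2\mathbf 1_\Omega\,d|Dv|\le|Du|(\Omega)+Ch^{1+\theta}.$$

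*Proof:* Comparison with the constant labeling $0$ gives $|Du|(\Omega)\le M$. Let $\delta$ be the signed distance to $\partial\Omega$, positive in $\Omega$. Fix $t_0>0$ such that $\{|\delta|\le2t_0\}$ lies in $B$ and $\delta$ is $C^2$ there.

First, we show that

$$|Du|(\{0<\delta\le t\})\le Ct^\theta.\tag{12}$$

Only $\theta=1$ and small $t$ need proof. Let $\Phi_t$ be the flow of a compactly supported $C^1$ field that equals $\nabla\delta$ on $\{|\delta|\le t_0\}$. It maps $\Omega$ onto $\{\delta>t\}$, and $D\Phi_t=I+O(t)$. Hence

$$|D(u\circ\Phi_t)|(\Omega)\le(1+Ct)|Du|(\{\delta>t\}),\qquad\|u\circ\Phi_t-u\|_{L^1(\Omega)}\le Ct\,|Du|(\Omega).$$

Since $\rho$ is Lipschitz in $\gamma$, the inequality $E(u)\le E(u\circ\Phi_t)$ implies (12).

Second, we construct $v$. The reflection $x^*=x-2\delta(x)\nabla\delta(x)$ is a $C^1$ involution near $\partial\Omega$. Its derivative is an orthogonal matrix plus $O(|\delta|)$. Let $A=\{0<\delta<t_0\}$. We set $v=u$ in $\Omega$, $v(x^*)=u(x)$ for $x\in A$, and $v=0$ elsewhere.

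There is no jump on $\partial\Omega$, and the jump on $\{\delta=-t_0\}$ has bounded mass. On the reflected collar, $|Dv|$ is at most the image of the measure $(1+C\delta)|Du|$ on $A$. With (12), this proves the first two claims.

Third, let $w=S^2\mathbf 1_\Omega\le1$. The set $\{|\delta|\le t_0\}$ has positive distance from $\partial B$. On this set, (4) and Chebyshev's inequality give

$$w(x)\le\mathbb P(x+Y\in\Omega)+Ch^2.$$

In particular, $w\le Ch^2$ on $\{\delta=-t_0\}$. It follows that

$$\int_Bw\,d|Dv|-|Du|(\Omega)\le Ch^2+\int_A\big[w(x)+w(x^*)-1+C\delta(x)w(x^*)\big]\,d|Du|(x).\tag{13}$$

We have $w(x^*)\le\mathbb P(|Y|\ge\delta(x))+Ch^2$. By (12), the term containing $\delta$ contributes at most $C\,\mathbb E|Y|^{1+\theta}+Ch^2\le Ch^{1+\theta}$.

For the remaining term, write $x=p+tn$ and $x^*=p-tn$, where $p\in\partial\Omega$, $n$ is the inner normal and $t=\delta(x)$. By the symmetry of $Y$,

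$$w(x)+w(x^*)-1\le\mathbb P(x+Y\in\Omega,\ x^*-Y\in\Omega)+Ch^2.$$

On this event $t\le|Y|$, and both points $p\pm(tn+Y)$ lie in $\Omega$. The uniform exterior ball condition says that $p+\zeta\in\Omega$ implies $\zeta\cdot n\ge-C|\zeta|^2$. Thus the event implies

$$t\le|Y|,\qquad|t+Y\cdot n|\le C|Y|^2.\tag{14}$$

Let $W=(Z,Z')$. By (3), its density is at most

$$C(1+|W|/h)^{-4}\prod_{i=1}^{2d}h^{-1}(1+|W_i|/h)^{-2}.$$

Put $r_k=2^kh$, and split the range of $W$ into the ball $|W|\le r_0$ and the shells $r_{k-1}<|W|\le r_k$. Choose $j$ with $|n_j|\ge d^{-1/2}$.

On the $k$-th piece, with the other coordinates fixed, (14) confines $Z_j$ to an interval of length $Cr_k^2$. This piece therefore contributes probability at most $C2^{-4k}r_k^2/h$, and it contributes nothing unless $t\le2r_k$. By (12), the integral of the probability over $A$ is at most

$$C\sum_{k\ge0}2^{-4k}r_k^{2+\theta}/h\le Ch^{1+\theta}.$$

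Inserting these bounds in (13) proves the last claim. □

*Proof of Theorem 2:* By (9), only the last inequality in (11) remains. The function $\tilde\rho$ is the piecewise linear interpolant of $S^2\rho$ in $\gamma$, and $S^2\rho$ inherits the bounds of $(H_s)$ in $\gamma$. Hence $\tilde\rho\le S^2\rho+ML^{-s}$. For $s>1$ this uses Taylor's formula and the exactness of interpolation on affine functions.

Let $u$ minimize (1), so that $|Du|(\Omega)\le M$. If $\Omega=B$, we take $v=u$ in (10) and apply Lemma 2. Otherwise we take the extension from Lemma 3. Then $R\le Ch^2$ in Lemma 2, and $h^{1+\theta}\le h^s$. In both cases (10) gives $\min F\le m+C(h^s+L^{-s})$.

The final assertion is Markov's inequality for the non-negative function $E(u_\mu)-m$. □

### 3.4 General Convex Regularizers

Let $f:\bar B\times\Gamma\times\mathbb R^d\to[0,\infty]$ be a Borel function that is convex and lower semicontinuous in its last argument. No growth condition is assumed. We consider

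$$E_f(u)=\int_Bf(x,u,\nabla u)\,dx,\qquad m_f=\inf_{u\in W^{1,1}(B;\Gamma)}E_f(u).$$

As in [3,4], the lifted energy is built from the perspective of $f$. It couples the derivatives in $x$ and $\gamma$, so we now smooth in both directions.

Write $y=(x,\gamma)\in\mathbb T^{d+1}$, and set $\omega'=1$ at the integers. Extend $f$ by reflection:

$$\bar f(y,z)=f\big(\omega(x),\omega(\gamma),(\omega'(\gamma)\,\omega'(x_j)\,z_j)_j\big).$$

Put $Q(y)=K(x)\kappa_L(\gamma)$, $f_1=Q*\bar f$ and $f_2=Q*f_1$, with convolution in $y$. These functions are convex and lower semicontinuous in $z$. They are invariant under simultaneous sign changes of $x_j$ and $z_j$, and so is $\bar f$ for almost every $y$.

Let $G=X\times\{j/L:0\le j<2L\}$, and let $\bar G$ be the same set with $\bar X$ in place of $X$. Formula (5) holds for $Q$ and $\bar G$, with weight $h^d/L$, for polynomials of degree less than $N$ in each $x_j$ and less than $L$ in $\gamma$.

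**Definition 4.** Consider functions $\psi(x,\gamma)$ that belong to $V_N$ in $x$ and are trigonometric polynomials on $\mathbb T$ of degree less than $L$ in $\gamma$. Put $q=\nabla_x\psi$ and $\nu=\frac12-\partial_\gamma\psi$. We call $\psi$ feasible if $\nu>0$ on $G$, and define

$$F_f(\psi)=\frac{h^d}{L}\sum_{g\in G}\nu(g)\,f_1\Big(g,\frac{q(g)}{\nu(g)}\Big).\tag{15}$$

This is a convex function of $N^d(2L-1)$ variables, since it is a sum of perspectives.

To threshold, let $\Phi=Q*\psi-\gamma/2$. By (5), $-\partial_\gamma\Phi=Q*\nu$ is positive everywhere. Also $\Phi(x,\gamma+2)=\Phi(x,\gamma)-1$. Hence $\Phi(x,v_\mu(x))=\mu$ defines a smooth real function $v_\mu$. We set $u_\mu=\omega\circ v_\mu$, which is a Lipschitz labeling with values in $\Gamma$.

**Theorem 3.** *Every feasible $\psi$ satisfies*

$$m_f\le\int_0^1E_f(u_\mu)\,d\mu\le F_f(\psi),\qquad\text{and}\qquad\inf F_f\le m_{f_2}.$$

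*Proof:* First, put $\hat\nu=Q*\nu$ and $\hat q=Q*q$. Implicit differentiation gives $\nabla v_\mu(x)=(\hat q/\hat\nu)(x,v_\mu(x))$. Whenever $v_\mu(x)\notin\mathbb Z$, and hence for almost every $(x,\mu)$, we have

$$f(x,u_\mu,\nabla u_\mu)=\bar f(x,v_\mu,\nabla v_\mu).$$

As $\mu$ runs through $(0,1)$, the value $v_\mu(x)$ runs through one period. Substituting $\mu=\Phi(x,\gamma)$ and using reflection symmetry, we obtain

$$\int_0^1E_f(u_\mu)\,d\mu=2^{-d}\int_{\mathbb T^{d+1}}\hat\nu\,\bar f(y,\hat q/\hat\nu)\,dy.$$

By (5), $(\hat q/\hat\nu)(y)$ is a convex combination of the vectors $q(g)/\nu(g)$, with weights proportional to $Q(y-g)\nu(g)$. The integrand is therefore at most

$$\frac{h^d}L\sum_{g\in\bar G}Q(y-g)\,\nu(g)\,\bar f\Big(y,\frac{q(g)}{\nu(g)}\Big).$$

The integral of this expression over $\mathbb T^{d+1}$ is $2^dF_f(\psi)$.

Second, let $u\in W^{1,1}(B;\Gamma)$ and $\Lambda(t)=\int_0^t\kappa_L$. Since $\Lambda(t)-t/2$ is a trigonometric polynomial of degree less than $L$, the function

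$$\psi(x,\gamma)=\frac\gamma2+\int_{\mathbb T^d}K(x-x')\,\Lambda(u(x')-\gamma)\,dx'$$

has the form required in Definition 4. With $y'=(x',u(x'))$, the chain rule gives

$$\nu(y)=\int_{\mathbb T^d}Q(y-y')\,dx'>0,\qquad q(y)=\int_{\mathbb T^d}Q(y-y')\nabla u(x')\,dx'.$$

Thus $\psi$ is feasible, and Jensen's inequality yields

$$\nu(g)\,f_1\Big(g,\frac{q(g)}{\nu(g)}\Big)\le\int_{\mathbb T^d}Q(g-y')\,f_1(g,\nabla u(x'))\,dx'.$$

For fixed $z$, the function $f_1(\cdot,z)$ is either identically $+\infty$ or a polynomial to which (5) applies. In both cases

$$\frac{h^d}L\sum_{g\in\bar G}Q(g-y')f_1(g,z)=f_2(y',z).$$

Summing over $\bar G$ and dividing by $2^d$ gives $F_f(\psi)\le E_{f_2}(u)$. □

**Corollary 1.** *Let $0<s\le2$ and $m_f<\infty$. Then $\inf F_f\le m_f+C(h^s+L^{-s})$, with $C$ independent of $N$ and $L$, in each of the following cases.*

*(a) For all $y\in B\times\Gamma$, $e\in\mathbb R^{d+1}$ and $z\in\mathbb R^d$,*

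$$\bar f(y+e,z)+\bar f(y-e,z)\le2\bar f(y,z)+M|e|^s(1+\bar f(y,z)).$$

*(b) $f=P(|z|)+\rho(x,\gamma)$, where $P:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous and not identically zero, $P(0)=0$, and $\rho\ge0$ satisfies $(H_s)$ on $B$. If $s>1$, assume also that $\partial_\gamma\rho(x,0)\le0\le\partial_\gamma\rho(x,1)$.*

*Proof:* The kernel $Q*Q$ is the law of a symmetric random vector $e$ with $\mathbb E|e|^s\le C(h^s+L^{-s})$. In case (a) this gives $f_2\le f+C(h^s+L^{-s})(1+f)$, and Theorem 3 applies.

In case (b), $f_2=P(|z|)+Q*Q*\bar\rho$, where $\bar\rho$ is the reflected data term. We claim that

$$\bar\rho(x,\gamma+t)+\bar\rho(x,\gamma-t)-2\bar\rho(x,\gamma)\le CM|t|^s\qquad(|t|\le2).$$

For $s\le1$ this is immediate. For $s>1$, the derivative $\partial_\gamma\bar\rho$ is Hölder continuous between consecutive integers, and the sign condition makes its jumps at the integers non-positive. Hence $\partial_\gamma\bar\rho(x,\gamma+\tau)-\partial_\gamma\bar\rho(x,\gamma-\tau)\le CM\tau^{s-1}$ for almost every $\tau\in(0,2)$. Integration proves the claim.

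It follows that $Q*Q*\bar\rho\le S^2\rho+CML^{-s}$ on $B\times\Gamma$. If $E_f(u)\le m_f+1$, comparison with the constant $0$ gives $\int P(|\nabla u|)\le M+1$. Since $P(t)\ge at-b$ for some $a>0$ and some $b$, the variation $|Du|(B)$ is uniformly bounded. Lemma 2 now gives $E_{f_2}(u)\le E_f(u)+C(h^s+L^{-s})$. We take the infimum over $u$ and apply Theorem 3. □

Case (b) covers the continuous, isotropic form of Ishikawa's convex priors, including quadratic regularization and bounds on the gradient. The sign condition says that the data term does not push the labels out of $\Gamma$. It is not needed in Theorem 2.

### 3.5 Computing the Solution

To minimize (7), write

$$(S\mathbf 1_\Omega)|\nabla c_l|=\max\{p_l\cdot\nabla c_l:\ |p_l|\le S\mathbf 1_\Omega\}$$

at each pixel. In the norm given by $\frac1L\sum_l\langle|\cdot|^2\rangle$, both feasible sets lie in the unit ball. Exact quadrature and Parseval's identity give $\|\nabla\|\le\pi\sqrt d\,N$.

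On bounded feasible sets, the primal-dual method of [20, Theorem 1] with step sizes $\tau\sigma\|\nabla\|^2<1$ has a gap of order $(\tau^{-1}+\sigma^{-1})/k$ for the average of $k$ iterates. With $\tau=\sigma=1/(4\sqrt d\,N)$ this is $O(N/k)$.

An iteration consists of fast cosine and sine transforms, projections onto balls, and one clipped isotonic regression per pixel. It costs $O(N^dL\log(2N))$ operations. Since (9) holds for every feasible $c$, the optimization error is simply added to the bound (11).

## 4 Optimality of the Rate

We now compare the formulation with all deterministic methods that access the data term through point evaluations. Let $\Omega=B$. Let $e_n$ be the infimum, over such methods with at most $n$ adaptively chosen evaluations, of the worst-case value of $E(u)-m$. Here $u$ is the returned labeling, and the worst case is taken over $\|\rho\|_{C^s(\bar B\times\Gamma)}\le1$.

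**Theorem 4.** *For $0<s\le2$ and $n\ge2^{d+1}$,*

$$C^{-1}n^{-s/(d+1)}\le e_n\le Cn^{-s/(d+1)},$$

*where $C$ depends only on $d$ and $s$. The upper bound is attained by (7) and (8).*

*Proof:* For the upper bound, take $N=L=\lfloor n^{1/(d+1)}\rfloor-1$. Let $\rho'$ be the multilinear interpolant of $\rho$ on the $(N+1)^{d+1}$ grid vertices. Then $\|\rho-\rho'\|_\infty\le Ch^s$.

Replacing $\rho$ by $\rho'$ changes $E$ by at most $Ch^s$. The same is true for $F$, because the numbers $c_l-c_{l+1}$ are non-negative on $X$ and sum to one. We solve the program for $\rho'$ and choose a threshold whose energy for $\rho'$ is at most the discrete minimum, as (9) allows. Theorem 2 for $\rho$ then gives $E(u_\mu)\le m+Ch^s$.

For the lower bound we adapt the classical bump argument; see [21]. Fix $\beta\in C_c^\infty((0,1)^{d+1})$ with $0\le\beta\le1$ and $b=\int\beta(x,\frac12)\,dx>0$. Let $J$ be the least integer with $J^{d+1}\ge4n$ and $J\ge8/b$. Run the method on $\rho=0$, and let $u$ be its output.

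Divide $\Gamma$ into $J$ equal open intervals $I$. Fewer than half of the slabs $\bar B\times I$ contain more than $2n/J$ evaluation points. Fewer than half of the intervals satisfy $|\{u\in I\}|>2/J$. Choose an interval with neither property, and divide its slab into $J^d$ open cubes of side $1/J$. At least half of these contain no evaluation point.

On each such cube, let $\rho$ be $-aJ^{-s}$ times the rescaled copy of $\beta$, and set $\rho=0$ elsewhere. For a suitable $a>0$ independent of $J$, we have $\|\rho\|_{C^s}\le1$. The method sees the same values as before, so it returns $u$ again, and

$$E(u)\ge-aJ^{-s}\cdot\frac2J\ge-\frac{ab}4J^{-s}.$$

The constant labeling at the midpoint of $I$ has energy at most $-\frac{ab}2J^{-s}$. Hence $E(u)-m\ge\frac{ab}4J^{-s}$. Since $J\le Cn^{1/(d+1)}$, the proof is complete. □

## 5 Conclusion

We have shown that the thresholding theorem for continuous multi-label problems has a counterpart at every finite resolution. The convex program has one unknown per pixel and label, and its objective bounds the mean continuous energy of the thresholded labelings. On cubes and $C^2$ domains the error is of second order for $C^{1,1}$ data terms. On the cube this order is optimal among deterministic methods based on point evaluations. A second program gives the thresholding inequality for general integrands that are convex in the gradient.

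Two questions remain. One is whether the second-order rate for general convex priors can be obtained without the sign condition in Corollary 1. The other is how the method performs on stereo benchmarks, which we have not tested.

## References

1. Ishikawa, H.: Exact optimization for Markov random fields with convex priors. IEEE Trans. Pattern Anal. Mach. Intell. 25(10), 1333–1336 (2003)
2. Pock, T., Schoenemann, T., Graber, G., Bischof, H., Cremers, D.: A convex formulation of continuous multi-label problems. In: ECCV (2008)
3. Alberti, G., Bouchitté, G., Dal Maso, G.: The calibration method for the Mumford–Shah functional and free-discontinuity problems. Calc. Var. Partial Differential Equations 16, 299–333 (2003)
4. Pock, T., Cremers, D., Bischof, H., Chambolle, A.: Global solutions of variational models with convex regularization. SIAM J. Imaging Sci. 3(4), 1122–1145 (2010)
5. Bouchitté, G., Fragalà, I.: A duality theory for non-convex problems in the calculus of variations. Arch. Ration. Mech. Anal. 229, 361–415 (2018)
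6. Korda, M., Rios-Zertuche, R.: The gap between a variational problem and its occupation measure relaxation. arXiv:2205.14132 (2022)
7. Bednarski, D., Lellmann, J.: Inverse scale space iterations for non-convex variational problems: the continuous and discrete case. arXiv:2203.10865 (2022)
8. Möllenhoff, T., Cremers, D.: Sublabel-accurate discretization of nonconvex free-discontinuity problems. In: ICCV (2017)
9. Bostelmann, J., Saier, S., Lellmann, J.: Young measures for sublabel-accurate lifting methods beyond TV regularization. arXiv:2612.34592 (2026)
10. Bauermeister, H., Laude, E., Möllenhoff, T., Moeller, M., Cremers, D.: Lifting the convex conjugate in Lagrangian relaxations: a tractable approach for continuous Markov random fields. arXiv:2107.06028 (2021)
11. Wang, J., Lucier, B.J.: Error bounds for finite-difference methods for Rudin–Osher–Fatemi image smoothing. SIAM J. Numer. Anal. 49(2), 845–868 (2011)
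12. Caillaud, C., Chambolle, A.: Error estimates for finite differences approximations of the total variation. IMA J. Numer. Anal. 43 (2023)
13. Chambolle, A., Pock, T.: Crouzeix–Raviart approximation of the total variation on simplicial meshes. J. Math. Imaging Vis. 62, 872–899 (2020)
14. Bartels, S., Kaltenbach, A.: Error estimates for total-variation regularized minimization problems with singular dual solutions. arXiv:2201.04055 (2022)
15. Bartels, S., Nochetto, R.H., Salgado, A.J.: A total variation diminishing interpolation operator and applications. Math. Comp. 84 (2015)
16. Abergel, R., Moisan, L.: The Shannon total variation. J. Math. Imaging Vis. 59, 341–370 (2017)
17. Zygmund, A.: Trigonometric Series, vol. II, 2nd edn. Cambridge University Press (1959)
18. Laurent, M., Slot, L.: An effective version of Schmüdgen's Positivstellensatz for the hypercube. Optim. Lett. 17, 515–530 (2023)
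19. Ambrosio, L., Fusco, N., Pallara, D.: Functions of Bounded Variation and Free Discontinuity Problems. Oxford University Press (2000)
20. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. 40, 120–145 (2011)
21. Novak, E.: Deterministic and Stochastic Error Bounds in Numerical Analysis. Lecture Notes in Mathematics, vol. 1349. Springer (1988)
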